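\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{(#1\mid #2)}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Sym}{Sym}
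\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Well-posedness without Dissipativity]{Well-posedness without Dissipativity for Mixed-Order Port-Hamiltonian Networks with Densities of Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite networks of port-Hamiltonian systems of arbitrary, possibly distinct, orders on bounded intervals, coupled through their boundary values and a finite-dimensional controller. Augner showed that such a network generates a contraction semigroup exactly if it is dissipative. We drop dissipativity. For Hamiltonian densities of bounded variation, the network generates a $C_0$-semigroup if and only if an explicit matrix function is bounded on a right half-plane, and if and only if it is dissipative, up to a shift, for an equivalent inner product. The regularity assumption is sharp among moduli of continuity: for every modulus weaker than Lipschitz there are two coupled strings which pass the matrix test but generate no $C_0$-semigroup.
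\end{abstract}
\maketitle

\section{Introduction}

Port-Hamiltonian modelling views a physical system as a collection of components which exchange energy through ports. For components governed by partial differential equations it goes back to \cite{vdSM}, and on an interval it leads to equations
\[
 \frac{\partial x}{\partial t}=\sum_{k=0}^N P_k\frac{\partial^k(\H x)}{\partial\zeta^k}.
\]
Strings, beams and the Schr\"odinger and Airy equations are of this form. Le Gorrec, Zwart and Maschke \cite{LZM} proved that dissipative boundary conditions always give a contraction semigroup. Augner \cite[Theorem 4.6]{Augner} extended this to networks of subsystems of distinct orders with a finite-dimensional controller.

That theorem does not apply once the coupling can feed energy into the system, as it may with non-collocated feedback, amplifiers or one-way connections. Which of these networks are still well-posed? For first order systems with static coupling and smoothly diagonalisable $P_1\H$ the answer is in \cite{JMZ}. For mixed orders we know of no published answer.

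Let $\hat A$ be the operator of the network, and let the densities be of bounded variation. We prove in Theorem \ref{thm:main} that, for every $\omega\in\R$, the following are equivalent:
\begin{itemize}
\item $\hat A$ generates a $C_0$-semigroup of growth $O(\ee^{\omega t})$;
\item $(\Re\lambda-\omega)\|\hat x\|\le K\|(\lambda-\hat A)\hat x\|$ for some $K$ and all $\Re\lambda>\omega$, $\hat x\in D(\hat A)$;
\item $\hat A-\omega$ is dissipative for an equivalent inner product.
\end{itemize}
For $K=1$ and $\omega=0$ the second condition is dissipativity, the case of \cite{Augner}. In general, the bound for the semigroup depends on the interconnection only through $K$ and the dimension of the controller. Generation can be tested on the transfer matrices of the uncoupled subsystems.

Variable densities and mixed orders both make a real difference. The equivalence holds for Lipschitz densities, but it fails for every weaker modulus of continuity (Theorem \ref{thm:sharp}). And there is a network of orders two and four, with a constant density as parameter, which is well-posed exactly for a countable dense set of parameters (Example \ref{ex}).

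The paper is arranged as follows. Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:previous} reviews earlier results and the sources of our methods. Section \ref{sec:networks} contains the matrix test and the generation theorem, whose main implication is proved in Section \ref{sec:energy}. Section \ref{sec:sharp} treats sharpness, Section \ref{sec:appl} gives applications and Section \ref{sec:concl} lists open problems. The estimates for a single subsystem are proved in an appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All spaces are complex; real systems are covered by complexification. Inner products $\ip{\cdot}{\cdot}$ are linear in the first argument. We write $\C_\pm=\{\pm\Re z>0\}$, $\sgn z=z/|z|$ and $\Sym G=\frac12(G+G^*)$. The symbol $\lesssim$ denotes an inequality up to a constant factor. An operator on a Hilbert space $X$ acts componentwise on $\C^L\otimes X$.

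\subsection{A similarity theorem}
Besides standard semigroup theory we use the following result \cite[Chapter 9]{Paulsen}.

\begin{theorem}[Paulsen]\label{thm:paulsen}
Let $V$ be a bounded operator on a Hilbert space such that $\|p(V)\|\le M\sup_{|z|\le1}\|p(z)\|$ for all polynomials $p$ with square matrix coefficients of any size. Then $V$ is a contraction for a Hilbert norm with $\|\cdot\|\le\|\cdot\|_*\le M\|\cdot\|$.
\end{theorem}

\subsection{Basic definitions}

\begin{definition}[Port-Hamiltonian system]\label{def:phs}
Let $\H\in L_\infty(0,l;\C^{d\times d})$ be Hermitian and uniformly positive definite, and let $P_0\in L_\infty(0,l;\C^{d\times d})$. Let $P_1,\dots,P_N\in\C^{d\times d}$ satisfy $P_k^*=(-1)^{k+1}P_k$, with $P_N$ invertible. On $X=L_2(0,l;\C^d)$ with the energy inner product $\int_0^l\ip{x}{\H w}\dd\zeta$ put
\[
 \fA x=\sum_{k=0}^NP_k(\H x)^{(k)},\qquad D(\fA)=\{x:\H x\in H^N(0,l;\C^d)\}.
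\]
For $\rho\ge1$ let
\[
 U_\rho x=\big(\rho^{-k}(\H x)^{(k)}\big)_{k=0}^{N-1},\qquad \tau_\rho x=\big((U_\rho x)(l),(U_\rho x)(0)\big).
\]
A port-Hamiltonian system of order $N$ is a triple $(\fA,\fB,\fC)$, where $\fB,\fC:D(\fA)\to\C^{Nd}$ and $(\fB x,\fC x)$ is an invertible linear function of $\tau_1x$.
\end{definition}

Let $\fA^\dagger$ be the operator of the same type with coefficients $P_0^*,-P_1,\dots,-P_N$. Put $P_k=0$ for $k>N$, and
\[
 \Xi_\rho=\big((-1)^a\rho^{a+b+1-N}P_{a+b+1}\big)_{a,b=0}^{N-1},\qquad \Sigma_\rho=\diag(\Xi_\rho,-\Xi_\rho).
\]
The matrix $\Sigma_\rho$ is Hermitian with $Nd$ negative eigenvalues, and $\Sigma_\rho^{\pm1}$ are bounded uniformly in $\rho\ge1$. Integration by parts gives
\begin{equation}\label{green}
 \ip{\fA x}{w}-\ip{x}{\fA^\dagger w}=\rho^{N-1}\ip{\Sigma_\rho\tau_\rho x}{\tau_\rho w}.
\end{equation}
The minimal operators $S$ and $S^\dagger$ are the restrictions of $\fA$ and $\fA^\dagger$ to $\ker\tau_1$. Solving $(\lambda-\fA)x=f$ with zero Cauchy data at $0$ and using \eqref{green}, we find
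\begin{equation}\label{range}
 \ran(\lambda-S)=\ker(\bar\lambda-\fA^\dagger)^\perp,\qquad\lambda\in\C.
\end{equation}
This is a closed subspace of codimension $Nd$.

\begin{definition}[Network]
Let $(\fA^j,\fB^j,\fC^j)$, $j=1,\dots,m$, be port-Hamiltonian systems on $X^j$, of orders $N_j$ and sizes $d_j$. Denote the direct sums of the objects above by $X,\fA,\fB,\fC,S,S^\dagger$. Let $(A_c,B_c,C_c,D_c)$ be any linear system with a finite-dimensional Hilbert space $X_c$ as state space and with $\sum_jN_jd_j$ inputs and outputs. On $\hat X=X\times X_c$ the network operator is
\[
 \hat A(x,x_c)=(\fA x,A_cx_c+B_c\fC x),\qquad
 D(\hat A)=\{(x,x_c)\in D(\fA)\times X_c:\fB x=-C_cx_c-D_c\fC x\}.
\]
\end{definition}

This is the operator of \cite[Section 4]{Augner}. We regard $X$ as a subspace of $\hat X$ and put $n=\sum_jN_jd_j+\dim X_c$.

\begin{lemma}\label{lem:basic}
The operator $\hat A$ is densely defined, $S\subseteq\hat A$ and $S^\dagger\subseteq\hat A^*$. If $\lambda-\hat A$ is injective, it is surjective.
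\end{lemma}
\begin{proof}
Clearly $S\subseteq\hat A$. Since $D(S)$ is dense in $X$ and $\fB+D_c\fC$ is onto, $D(\hat A)$ is dense. Formula \eqref{green} gives $S^\dagger\subseteq\hat A^*$. After inserting the general solution of the differential equations, $(\lambda-\hat A)\hat x=f$ becomes a system of $n$ linear equations in $n$ unknowns.
\end{proof}

\section{Previous Results}\label{sec:previous}

Our starting point needs no regularity of the densities.

\begin{theorem}[{Augner (2018), \cite[Theorem 4.6]{Augner}}]\label{thm:augner}
The operator $\hat A$ generates a contraction semigroup on $\hat X$ if and only if it is dissipative.
\end{theorem}

For $N=1$ and $X_c=\{0\}$, Jacob, Morris and Zwart \cite{JMZ} characterise generation by a rank condition at the end points, assuming that $P_1\H$ has a continuously differentiable diagonalisation. For $N=2$ and $\H\in C^1$, Elghazi, Jacob and Zwart \cite{EJZ} give a matrix condition for well-posedness with respect to inputs and outputs, which is a stronger property than generation. Birkhoff regular scalar problems have Riesz bases with parentheses \cite{Shkalikov}, and non-self-adjoint Laplacians on graphs are studied in \cite{HKS,Hussein}. In the stability theory of dissipative first order systems, densities of bounded variation appear in \cite{Schmid}, and a matrix test with Gram matrices as weights appears in \cite{KW}.

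The model for our result is finite-dimensional.

\begin{theorem}[Kreiss (1959), \cite{Kreiss}]
If $A\in\C^{k\times k}$ satisfies $\|(\lambda-A)^{-1}\|\le K/\Re\lambda$ on $\C_+$, then $A$ is dissipative for an inner product which is equivalent to the Euclidean one with constants depending only on $k$ and $K$.
\end{theorem}

In Hilbert spaces this statement is false \cite{EZ}. Resolvent tests for similarity fail even for rank one perturbations of unitary operators \cite{NT}.

Several ideas below are borrowed. The resolvent formula of Section \ref{sec:networks} is Krein's. The square function in Section \ref{sec:energy} is that of Gomilko \cite{Gomilko} and Shi and Feng \cite{SF}. Applying Borsuk's theorem to Blaschke products is an idea of Fisher and Micchelli \cite{FM}, and the localisation of Cauchy integrals follows Vitushkin's scheme \cite[Chapter VIII]{Gamelin}. The appendix uses the classical method of exponential dichotomies. Section \ref{sec:sharp} follows \cite{NT} in relating resolvent tests to two-weight estimates. It uses a version of Nazarov's counterexample to Sarason's conjecture, with a Cantor measure as in \cite{LSU}, and the explicit potentials of \cite{GKS}.

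\section{Port-Hamiltonian Networks: The Generation Theorem}\label{sec:networks}

We first set up the matrix test. For each subsystem choose boundary maps $\fB_0,\fC_0$ as in Definition \ref{def:phs} for which the right-hand side of \eqref{green} equals $\ip{\fB_0x}{\fC_0w}+\ip{\fC_0x}{\fB_0w}$. If $\tau_1x=(\xi_1,\xi_0)$, one may take $\fB_0x=\Xi_1(\xi_1-\xi_0)/\sqrt2$ and $\fC_0x=(\xi_1+\xi_0)/\sqrt2$, as in \cite{LZM}. Let $z\in X_c$ stand for the time derivative of $x_c$, and put
\[
 \mathbf u=(\fB_0x,z)\in\C^n,\qquad \mathbf y=(\fC_0x,x_c)\in\C^n.
\]
The equations $\fB x+C_cx_c+D_c\fC x=0$ and $z-A_cx_c-B_c\fC x=0$ then take the form
\[
 W_1\mathbf u+W_2\mathbf y=0,\qquad W_1,W_2\in\C^{n\times n}.
\]
For the next definitions replace all $P_0^j$ by $0$. By Theorem \ref{thm:augner}, applied with both signs, the condition $\mathbf u=0$ defines a skew-adjoint operator $A_{\rm op}$ on $\hat X$. Hence for $\Re\lambda\ne0$ the problem $\fA x=\lambda x$, $(\fB_0x,\lambda x_c)=\mathbf u$ has a unique solution $(x,x_c)=\Gamma(\lambda)\mathbf u$. Its output is $\mathbf y=G(\lambda)\mathbf u$, where
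\[
 G(\lambda)=\diag\big(G^1(\lambda),\dots,G^m(\lambda),\lambda^{-1}I\big)
\]
collects the transfer matrices of the uncoupled subsystems. For $\omega\ge0$ the test reads
\begin{equation}\label{test}
 \begin{gathered}
 \Delta(\lambda):=W_1+W_2G(\lambda)\ \text{ is invertible for }\Re\lambda>\omega,\ \text{ and}\\
 \sup_{\Re\lambda>\omega}\big\|(\Sym G(\lambda))^{1/2}\Delta(\lambda)^{-1}W_2(\Sym G(\lambda))^{1/2}\big\|<\infty.
 \end{gathered}
\end{equation}
We compare it with the estimate
\begin{equation}\label{kreiss}
 (\Re\lambda-\omega)\|\hat x\|\le K\|(\lambda-\hat A)\hat x\|,\qquad \hat x\in D(\hat A),\ \Re\lambda>\omega.
\end{equation}

\begin{proposition}\label{prop:test}
Let all $P_0^j=0$ and $\omega\ge0$; the densities may be merely measurable. Then \eqref{test} implies \eqref{kreiss} for some $K$. Conversely, \eqref{kreiss} implies \eqref{test} with $2\omega$ in place of $\omega$.
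\end{proposition}
\begin{proof}
For two triples $(x,x_c,z)$ and $(x',x_c',z')$ we have
\begin{equation}\label{green2}
 \ip{(\fA x,z)}{\hat x'}+\ip{\hat x}{(\fA x',z')}=\ip{\mathbf u}{\mathbf y'}+\ip{\mathbf y}{\mathbf u'}.
\end{equation}
Thus $(\lambda+\bar\mu)\Gamma(\mu)^*\Gamma(\lambda)=G(\lambda)+G(\mu)^*$. In particular $G(-\bar\lambda)=-G(\lambda)^*$, and
\begin{equation}\label{gram}
 \Gamma(\lambda)^*\Gamma(\lambda)=\Gamma(-\bar\lambda)^*\Gamma(-\bar\lambda)=\frac{\Sym G(\lambda)}{\Re\lambda}.
\end{equation}
Taking $\hat x'=\Gamma(-\bar\lambda)\mathbf u'$ in \eqref{green2} shows that the output of $(\lambda-A_{\rm op})^{-1}f$ is $-\Gamma(-\bar\lambda)^*f$. The solutions of $\lambda\hat x-(\fA x,z)=f$ are $\hat x=(\lambda-A_{\rm op})^{-1}f+\Gamma(\lambda)\mathbf u$, and the coupling becomes $\Delta(\lambda)\mathbf u=W_2\Gamma(-\bar\lambda)^*f$. So $\lambda-\hat A$ is injective exactly if $\Delta(\lambda)$ is invertible, and then
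\[
 (\lambda-\hat A)^{-1}=(\lambda-A_{\rm op})^{-1}+\Gamma(\lambda)\Delta(\lambda)^{-1}W_2\Gamma(-\bar\lambda)^*.
\]
By \eqref{gram} and polar decomposition, $\Re\lambda\,\|(\lambda-\hat A)^{-1}\|$ differs from the norm in \eqref{test} by at most $1$. Finally, $\Re\lambda-\omega\le\Re\lambda$, and $\Re\lambda\le2(\Re\lambda-\omega)$ for $\Re\lambda>2\omega$.
\end{proof}

\begin{theorem}[Generation theorem]\label{thm:main}
Let all $\H^j$ be of bounded variation. For every $\omega\in\R$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\hat A$ generates a $C_0$-semigroup with $\|\hat T(t)\|\le M\ee^{\omega t}$, $t\ge0$, for some $M$.
\item[(b)] Estimate \eqref{kreiss} holds for some $K$.
\item[(c)] For some $M$ there is an inner product on $\hat X$ with $\|\cdot\|\le\|\cdot\|_*\le M\|\cdot\|$ and $\Re\ip{\hat A\hat x}{\hat x}_*\le\omega\|\hat x\|_*^2$ on $D(\hat A)$.
\end{enumerate}
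If (b) holds, then $M$ in (a) and (c) can be chosen to depend only on $K$, $\omega$, $\fA^1,\dots,\fA^m$ and $\dim X_c$. Moreover, $\hat A$ generates a $C_0$-semigroup if and only if \eqref{test} holds for some $\omega\ge0$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:basic} and the Lumer-Phillips Theorem give (c)$\Rightarrow$(a) with the same $M$. The Laplace transform gives (a)$\Rightarrow$(b). Neither step uses bounded variation. For (b)$\Rightarrow$(c) we may assume $\omega=0$, after replacing $P_0^j$ by $P_0^j-\omega(\H^j)^{-1}$ and $A_c$ by $A_c-\omega$. This case is proved in Section \ref{sec:energy}. The terms $P_0^j\H^j$ are bounded and do not affect generation, so the last assertion follows from Proposition \ref{prop:test}.
\end{proof}

\section{Construction of an Equivalent Energy}\label{sec:energy}

Let the densities be of bounded variation, and let $A=\hat A$ satisfy (b) with $\omega=0$. By Lemma \ref{lem:basic}, $A$ is densely defined, $R(\lambda)=(\lambda-A)^{-1}$ exists on $\C_+$, and
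\begin{equation}\label{standing}
 \|R(\lambda)\|\le K/\Re\lambda,\qquad S\subseteq A,\qquad S^\dagger\subseteq A^*.
\end{equation}
We use nothing else about $A$, so every result also holds for $A^*$. Subdividing the intervals only shrinks $S$ and $S^\dagger$. We therefore subdivide, cutting in particular at all large jumps of the densities, until Lemma \ref{lem:bv} of the appendix applies to every $\fA^j$ and $(\fA^j)^\dagger$. Implicit constants depend only on $K$, the $\fA^j$ and $\dim X_c$.

We measure the resolvent on a segment $s+\ii I$, where $s>0$ and $I$ is a compact interval, in two ways. First, put
\[
 q_{s,I}(f)=\Big(s\int_I\|R(s+\ii\beta)f\|^2\dd\beta\Big)^{1/2},\qquad Q_1(s,I)=\sup_{\|f\|\le1}q_{s,I}(f).
\]
Second, for $a\in(L_2\cap L_\infty)(\R;\C^{L\times L})$ put
\[
 a^\vee(z)=\frac1{2\pi}\int\frac{a(\beta)}{\ii\beta-z}\dd\beta,\qquad
 \|a\|_\vee=\|a\|_\infty+\sup_{z\in\C_-}\|a^\vee(z)\|,
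\]
and, if $a$ has compact support,
\[
 \Phi_s(a)=\frac1{2\pi}\int a(\beta)\otimes R(s+\ii\beta)\dd\beta.
\]
Let $Q_2(s,I)$ be the supremum of $\|\Phi_s(a)\|$ over all $L$ and all $a$ supported in $I$ with $\|a\|_\vee\le1$. Trivially,
\begin{equation}\label{trivial}
 Q_1(s,I)\le K(|I|/s)^{1/2},\qquad Q_2(s,I)\le K|I|/s.
\end{equation}
The argument is run twice. The first run concerns $Q_1$ and proves
\begin{equation}\label{SF}
 s\int_\R\big(\|R(s+\ii\beta)f\|^2+\|R(s+\ii\beta)^*f\|^2\big)\dd\beta\lesssim\|f\|^2,\qquad s>0,\ f\in\hat X.
\end{equation}
The second run concerns $Q_2$, uses \eqref{SF}, and verifies the hypothesis of Theorem \ref{thm:paulsen}. From now on $\lambda=s+\ii\beta$ in this section.

\begin{lemma}[Multipliers]\label{lem:mult}
Let $I$ have length $T$, and let $\chi$ be a scalar function with $|\chi|\le1$ and $|\chi(\beta)-\chi(\beta')|\le(|\beta-\beta'|/T)^{1/4}$. If $\chi$ vanishes outside $I$, then $\|\chi a\|_\vee\lesssim\|a\|_\vee$. The same holds if $a$ vanishes outside $I$ and $\chi$ is only given on $I$.
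\end{lemma}
\begin{proof}
The second case reduces to the first by extending $\chi$ linearly to zero over two adjacent intervals of length $T$. In the first case let $z=-\sigma+\ii\beta'\in\C_-$ and $y=\beta-\beta'$. Then
\[
 (\chi a)^\vee(z)-\chi(\beta')\big(a^\vee(z)-a^\vee(z-T)\big)
 =\frac1{2\pi}\int\Big(\frac{\chi(\beta)-\chi(\beta')}{\sigma+\ii y}+\frac{\chi(\beta')}{\sigma+T+\ii y}\Big)a(\beta)\dd\beta.
\]
The kernel is bounded by $T^{-1/4}|y|^{-3/4}+T^{-1}$ for $|y|\le T$, and by $|\chi(\beta)|/T+T/y^2$ for $|y|>T$. Its $L_1$-norm is therefore at most $13$.
\end{proof}

The next lemma allows us to ignore finitely many directions, at a cost independent of $s$ and $I$.

\begin{lemma}[Finite codimension]\label{lem:codim}
Let $Y\subseteq\hat X$ be a closed subspace of codimension at most $k$. There is $C=C(k,K)$ with the following properties.
\begin{enumerate}
\item If $q_{s,I}(f)\le D\|f\|$ on $Y$, then $Q_1(s,I)\le C(1+D)$.
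\item Let $P$ be a contraction on $\hat X$. If $\|P\Phi_s(a)f\|\le D\|a\|_\vee\|f\|$ for all $L$, all $a$ supported in $I$ and all $f\in\C^L\otimes Y$, then $\|P\Phi_s(a)\|\le C(1+D)\|a\|_\vee$ for these $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\Re\alpha=s+t$ with $t>0$, put $\alpha'=\alpha-2t$ and $b_\alpha(z)=(\alpha'-z)/(\alpha-z)$. This is a Blaschke factor for the half-plane $\Re z<s$. The operator $b_\alpha(A)=I-2tR(\alpha)$ has norm at most $1+2K$, and the resolvent identity gives
\begin{equation}\label{blaschke}
 R(\lambda)=b_\alpha(\lambda)^{-1}R(\lambda)b_\alpha(A)+\frac{2t}{\lambda-\alpha'}R(\alpha).
\end{equation}
For $e\in\hat X$ define a seminorm by $\nu(e)=q_{s,I}(e)$ in case (1). In case (2) let $\nu(e)$ be the supremum of $\|P\Phi_s(a)(\xi\otimes e)\|$ over $|\xi|\le1$ and $a$ supported in $I$ with $\|a\|_\vee\le1$. We claim that
\begin{equation}\label{onefactor}
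 \nu(e)\le3\nu(b_\alpha(A)e)+2K\|e\|.
\end{equation}
In case (1) this follows from \eqref{blaschke}, since $|b_\alpha(\lambda)|=1$ and the last term contributes at most $(4\pi st)^{1/2}K\|e\|/(s+t)$. In case (2) put $a_1(\beta)=a(\beta)/b_\alpha(\lambda)$. Integrating \eqref{blaschke} gives
\[
 \Phi_s(a)=\Phi_s(a_1)b_\alpha(A)+2t\,a^\vee(\alpha'-s)\otimes R(\alpha).
\]
The same identity with a number $z$, $\Re z<s$, in place of $A$ shows that $\|a_1^\vee(z-s)b_\alpha(z)\|\le3\sup\|a^\vee\|$. By the Schwarz lemma the factor $b_\alpha(z)$ may be dropped. So $\|a_1\|_\vee\le3\|a\|_\vee$, and \eqref{onefactor} follows.

Next we show that for every $e$ there is a product $B$ of at most $k$ factors $b_\alpha$ with $B(A)e\in Y$. For a polynomial $p\ne0$ let $B_p$ be the Blaschke product formed with the zeros of $p$ in $\Re z<s$, multiplied by the unimodular constant which makes $(p/B_p)(0)$ positive. Then $B_{p_1p_2}=B_{p_1}B_{p_2}$ and $B_{cp}=(\sgn c)B_p$.

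The map $p\mapsto B_p(A)$ is strongly continuous on the non-zero polynomials of degree at most $k$. To see this, first let $p=\gamma_0+\gamma_1z$. If $p$ has a zero $\alpha'$ with $\Re\alpha'<s$, then $B_p=\sgn(-\gamma_1\alpha)b_\alpha$. Otherwise $B_p=\sgn\gamma_0$. These expressions match as $\Re\alpha'\to s$. If $\gamma_1\to0$ and $\gamma_0$ stays away from $0$, then $|\alpha|\to\infty$ in the first expression. In that case
\[
 B_p(0)=|\alpha'/\alpha|\sgn\gamma_0,\qquad |\alpha'/\alpha|\to1,\qquad
 \|(B_p(A)-B_p(0))e\|\le2K\|Ae\|/|\alpha|
\]
for $e$ in the dense set $D(A)$. This settles degree one. A convergent sequence of polynomials of degree at most $k$ factors, up to positive constants, into $k$ normalised factors of degree at most one. These converge along subsequences, which gives the general case.

Thus $p\mapsto B_p(A)e+Y$ is an odd continuous map from a sphere of dimension $2k+1$ into a real space of dimension at most $2k$. By the Borsuk-Ulam Theorem it has a zero, which provides $B$.

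Applying \eqref{onefactor} at most $k$ times, we get $\nu(e)\le C(1+D)\|e\|$ for all $e$. This is (1). For (2), write $f=f_0+\sum_i\xi_i\otimes e_i$ with $f_0\in\C^L\otimes Y$ and an orthonormal basis $(e_i)$ of $Y^\perp$.
\end{proof}

For a fixed compact interval $J$ and $0<s\le t$ put
\[
 \cQ_i(s,t)=1+\sup\{Q_i(s,I):I\subseteq J,\ |I|\le2t\}.
\]

\begin{lemma}[Change of scale]\label{lem:scale}
Let $i=1$, or let $i=2$ and assume \eqref{SF}. Then $\cQ_i(s,u)\lesssim\cQ_i(s,t)\cQ_i(t,u)$ for $0<s\le t\le u$.
\end{lemma}
\begin{proof}
It suffices to consider $I\subseteq J$ with $2t<|I|\le2u$.

For $i=1$, divide $I$ into intervals $I_k$ with lengths in $[t,2t]$. If $\beta\in I_k$ and $\mu\in t+\ii I_k$, then $|\mu-\lambda|\le3t$. From $R(\lambda)=R(\mu)+(\mu-\lambda)R(\lambda)R(\mu)$ we get $q_{s,I_k}(f)\le3t\cQ_1(s,t)\|R(\mu)f\|$. Squaring, averaging over $\mu$ and summing over $k$ gives $q_{s,I}(f)\le3\cQ_1(s,t)q_{t,I}(f)$.

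For $i=2$, let $a$ be supported in $I$ with $\|a\|_\vee\le1$. Write $a=\sum_ka_k$, using the piecewise linear partition of unity with nodes $kt$, $k\in\mathbb Z$, and put $\mu_k=t+\ii kt$. The identity
\[
 R(\lambda)=R(\mu)+(\mu-\lambda)R(\mu)^2+(\mu-\lambda)^2R(\mu)R(\lambda)R(\mu)
\]
gives $\Phi_s(a)-\Phi_t(a)=\sum_kR(\mu_k)Z_kR(\mu_k)$, where
\[
 Z_k=\frac{t-s}{2\pi}\int a_k\dd\beta+\Phi_s\big((\mu_k-s-\ii\beta)^2a_k\big)-\Phi_t\big((\mu_k-t-\ii\beta)^2a_k\big).
\]
By Lemma \ref{lem:mult} and \eqref{trivial}, $\|Z_k\|\lesssim t^2\cQ_2(s,t)$. Since $\|R(\mu_k)f\|\le(1+K)\|R(t+\ii\beta)f\|$ for $|\beta-kt|\le t$, estimate \eqref{SF} gives $\sum_kt^2\|R(\mu_k)f\|^2\lesssim\|f\|^2$. The same holds for the adjoints. By the Cauchy-Schwarz inequality, $\|\Phi_s(a)-\Phi_t(a)\|\lesssim\cQ_2(s,t)$.
\end{proof}

At frequency $r$, waves in a subsystem of order $N_j$ travel with speed about $r^{1-1/N_j}$. A network of mixed orders thus has several critical scales. We apply Lemma \ref{lem:codim} between consecutive ones and join the results by Lemma \ref{lem:scale}. Fix $r_0\ge1$ so large that $r_0\ge2\|P_0^j\H^j\|$ for all $j$ and that Lemmas \ref{lem:real}(2) and \ref{lem:bv}(2) apply at all frequencies $r\ge r_0$.

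\begin{lemma}[Frequency windows]\label{lem:window}
Let $i=1$, or let $i=2$ and assume \eqref{SF}. Then $Q_i(s,J)\lesssim1$ for all $s>0$, if $J=\pm[r,4r]$ with $r\ge r_0$ or if $J=[-2r_0,2r_0]$.
\end{lemma}
\begin{proof}
Let $J=\pm[r,4r]$ and $v_j=r^{1-1/N_j}$. We claim that for a suitable $\eps\in(0,1)$ we have $\cQ_i(s,t)\lesssim1$ whenever
\begin{equation}\label{gap}
 s\le t\le\eps r,\qquad\text{and for each $j$ either } t\le\eps v_j\text{ or } s\ge v_j/\eps.
\end{equation}
Fix $I=[\beta_0,\beta_1]\subseteq J$ with $|I|\le2t$, and put $Q=Q_i(s,I)<\infty$. Note that $|\lambda-\ii\beta_0|\le3t$ for $\beta\in I$. Let $a$ be supported in $I$ with $\|a\|_\vee\le1$. We shall find closed subspaces $Y^j\subseteq X^j$ of codimension at most $N_jd_j$ such that
\begin{equation}\label{absorb}
 q_{s,I}(f)\lesssim(1+\eps Q)\|f\|\quad(i=1),\qquad \|\Phi_s(a)f\|\lesssim(1+\eps Q)\|f\|\quad(i=2)
\end{equation}
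for $f$ in $Y^j$ and $\C^L\otimes Y^j$, respectively, with constants independent of small $\eps$. Lemma \ref{lem:codim} for $Y=\bigoplus_jY^j$ then gives $Q\lesssim1+\eps Q$, and the claim follows for small $\eps$. We drop the index $j$.

\emph{Case $t\le\eps v$.} Take $Y=\ran(\ii\beta_0-S)$. If $f=(\ii\beta_0-S)y$, then $t\|y\|\lesssim\eps\|f\|$ by Lemma \ref{lem:bv}(1), and
\[
 R(\lambda)f=y+(\ii\beta_0-\lambda)R(\lambda)y.
\]
So the left-hand sides in \eqref{absorb} are $\lesssim t(1+Q)\|y\|$, where for $i=2$ we use Lemma \ref{lem:mult}.

\emph{Case $s\ge v/\eps$.} Put $\rho=|\beta_0|^{1/N}$, so that $\rho^{N-1}\le4v\le4s$. For small $\eps$ we have $s\ge2\|P_0\H\|$. Let $A_\rho$ be the restriction of $\fA$ to those $x$ for which $\tau_\rho x$ lies in the negative spectral subspace of $\Sigma_\rho$, and let $R_\rho$ be its resolvent. By \eqref{green} and Theorem \ref{thm:augner}, $A_\rho-s/2$ generates a contraction semigroup. Hence $R_\rho$ satisfies \eqref{SF} for this $s$, by Plancherel's theorem. By unitary dilation, the analogue of $\Phi_s(a)$ for $R_\rho$ has norm at most $1$.

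For $x_\beta=R_\rho(\lambda)f$, formula \eqref{green} gives $\rho^{N-1}|\tau_\rho x_\beta|^2\lesssim\Re\ip{x_\beta}{f}$. The non-negative function on the right has integral $\pi\|f\|^2$ over $\R$, by Fourier inversion. Thus
\begin{equation}\label{smoothing}
 \rho^{N-1}\int_\R|\tau_\rho x_\beta|^2\dd\beta\lesssim\|f\|^2.
\end{equation}
For small $\eps$, Lemma \ref{lem:bv}(2) applies to $\fA^\dagger$, the centre $-\ii\beta_0$ and the points $\bar\lambda$, $\beta\in I$. Let $h(\beta)$ and $g(\beta)$ be the orthogonal projections of $f$ onto $E_{\bar\lambda}$ and $\ker(\bar\lambda-\fA^\dagger)\ominus E_{\bar\lambda}$. The two resolvents agree on $\ran(\lambda-S)$, so \eqref{range} gives
\begin{equation}\label{split}
 R(\lambda)f=R_\rho(\lambda)f+\big(R(\lambda)-R_\rho(\lambda)\big)\big(g(\beta)+h(\beta)\big).
\end{equation}
By \eqref{green} and \eqref{trace},
\[
 \|g(\beta)\|^2=\ip{(\lambda-\fA)x_\beta}{g(\beta)}\lesssim\rho^{N-1}|\tau_\rho x_\beta|\,(s\rho^{1-N})^{1/2}\|g(\beta)\|.
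\]
With \eqref{smoothing} this yields $\int_I\|g\|^2\dd\beta\lesssim s\|f\|^2$.

Now take $Y=E_{s-\ii\beta_0}^\perp$ and $f\in Y$. Then $h(\beta_0)=0$, and by \eqref{lipschitz} the function $h$ has Lipschitz constant $\lesssim\|f\|/r$. Expand
\[
 h(\beta)=\sum_{k\ge0}\cos\big(k\pi(\beta-\beta_0)/|I|\big)h_k.
\]
Parseval's identity for $h$ and $h'$ gives $\sum(1+k)^2\|h_k\|^2\lesssim\eps^2\|f\|^2$, hence $\sum(1+k)^{1/4}\|h_k\|\lesssim\eps\|f\|$. Summing the quadratic estimates over components gives the same bounds for $f\in\C^L\otimes Y$.

We insert this into \eqref{split}. The first term contributes $O(\|f\|)$ to \eqref{absorb}. So does the term with $g$: for $i=1$ use $\|R(\lambda)-R_\rho(\lambda)\|\lesssim1/s$, and for $i=2$ pair with a vector and use the Cauchy-Schwarz inequality and \eqref{SF} for the adjoints. The term with $h$ contributes $\lesssim(1+Q)\sum(1+k)^{1/4}\|h_k\|$, where for $i=2$ we apply Lemma \ref{lem:mult} to the cosines. This proves \eqref{absorb} and the claim.

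Fix $\eps$. By \eqref{trivial} we may assume $s\le2r$. The points $\eps v_j$, $v_j/\eps$ and $\eps r$ cut $[s,2r]$ into at most $2m+2$ intervals $[s',t']$. Each satisfies \eqref{gap} or $t'\le2s'/\eps^2$. So $\cQ_i(s',t')\lesssim1$, by the claim or by \eqref{trivial}. Lemma \ref{lem:scale} gives $\cQ_i(s,2r)\lesssim1$.

For $J=[-2r_0,2r_0]$ the first case works for all $j$ with $1$ in place of $v_j$. It gives $\cQ_i(s,\eps)\lesssim1$ for $s\le\eps$, with a small fixed $\eps$. Again Lemma \ref{lem:scale} and \eqref{trivial} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (b)$\Rightarrow$(c)]
It remains to sum over the windows. Let $r$ run through $r_1,2r_1,4r_1,\dots$, where $r_1\ge r_0$.

\emph{Step 1: the real axis.} Let $A_0$ be the restriction of $\fA-P_0\H$ by periodic boundary conditions for each $\H^jx^j$. It is skew-adjoint on $X$. Put $A_1=A_0+P_0\H$ and let $R_0,R_1$ be the resolvents. Then $\|R_1(r)-R_0(r)\|\lesssim r^{-2}$. Let $P$, $\Pi_r$ and $\Pi_r^\dagger$ be the orthogonal projections onto $X$, $\ker(r-\fA)$ and $\ker(r-\fA^\dagger)$. Since $S\subseteq A_1$ and $S^\dagger\subseteq A_1^*$, \eqref{range} and \eqref{standing} show that on $X$
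\begin{equation}\label{realaxis}
 R(r)-R_1(r)=(R(r)-R_1(r))\Pi_r^\dagger,\qquad P(R(r)-R_1(r))=\Pi_r(R(r)-R_1(r))\Pi_r^\dagger.
\end{equation}
Put
\[
 \psi_r(z)=\frac{2r}{2r-z}-\frac r{r-z}=\frac{-rz}{(r-z)(2r-z)}.
\]
The sum $\sum_r|\psi_r|^2$ is bounded on $\ii\R$, so $\sum_r\|\psi_r(A_0)f\|^2\lesssim\|f\|^2$. By \eqref{realaxis} and Lemma \ref{lem:real}(2), and by symmetry,
\begin{equation}\label{quadratic}
 \sum_r\big(\|\psi_r(A)f\|^2+\|\psi_r(A)^*f\|^2\big)\lesssim\|f\|^2,\qquad f\in X.
\end{equation}
Write $\eta=\psi_1\psi_4=\sum_{k=0}^3e_k/(2^k-z)$ and put $c_k(w)=e_k/(\eta(w)(2^k-w))$. The resolvent identity gives
\begin{equation}\label{dyadic}
 R(\lambda)=\eta(\lambda/r)^{-1}\psi_r(A)R(\lambda)\psi_{4r}(A)+\sum_{k=0}^3c_k(\lambda/r)R(2^kr).
\end{equation}
The rational functions $1/\eta$ and $c_k$ have no poles off the real axis. They and their derivatives are therefore bounded at $\lambda/r$ when $s\le r\le|\beta|\le4r$.

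\emph{Step 2: proof of \eqref{SF}.} Let $r_1=\max\{s,r_0\}$ and $f\in X$. Then $q_{s,[-r_1,r_1]}(f)\lesssim\|f\|$, by Lemma \ref{lem:window} for $i=1$ or by \eqref{trivial}. For $J=\pm[r,4r]$, the same lemma and \eqref{dyadic} give
\[
 q_{s,J}(f)^2\lesssim\|\psi_{4r}(A)f\|^2+(s/r)\|f\|^2.
\]
By \eqref{quadratic}, $q_{s,I}(f)\lesssim\|f\|$ for every $I$. Lemma \ref{lem:codim}(1) with $Y=X$ extends this to $f\in\hat X$. The same applies to $A^*$, so \eqref{SF} holds. Lemma \ref{lem:window} is now available for $i=2$.

\emph{Step 3: a bound for $\Phi_s$.} Let $s\le1$ and $r_1=r_0$, and let $a$ have compact support and $\|a\|_\vee\le1$. A piecewise linear partition of unity splits $a$ into finitely many pieces $a_J$, supported in the windows $J$ of Lemma \ref{lem:window}. By Lemma \ref{lem:mult}, $\|a_J\|_\vee\lesssim1$. Let $\Phi_s^0$ be defined with $R_0$; then $\|\Phi_s^0(\cdot)\|\le\|\cdot\|_\vee$ by the spectral theorem. The central window contributes $O(1)$ to both $\Phi_s(a)$ and $\Phi^0_s(a)$.

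For $J=\pm[r,4r]$, formula \eqref{dyadic} and Lemmas \ref{lem:mult} and \ref{lem:window} give
\[
 \Phi_s(a_J)=\psi_r(A)Z_J\psi_{4r}(A)+\sum_{k=0}^3\gamma_{J,k}\otimes rR(2^kr),\qquad\|Z_J\|+\|\gamma_{J,k}\|\lesssim1.
\]
An analogous formula holds for $A_0$, with the same matrices $\gamma_{J,k}$. Subtract the two and test with unit vectors $f,g\in\C^L\otimes X$. The terms containing $\psi_r$ have a bounded sum over $J$, by \eqref{quadratic} and its analogue for $A_0$. By \eqref{realaxis}, the other terms are $\lesssim r^{-1}+\sum_k\|\Pi^\dagger_{2^kr}f\|\|\Pi_{2^kr}g\|$. These have a bounded sum by Lemma \ref{lem:real}(2).

Hence $P\Phi_s(a)$ is uniformly bounded on $\C^L\otimes X$. By Lemma \ref{lem:codim}(2), $\|P\Phi_s(a)\|\lesssim1$, that is, $\Phi_s(a)^*$ is uniformly bounded on $\C^L\otimes X$. But $\Phi_s(a)^*$ is the operator $\Phi_s$ for $A^*$ and the function $a(-\beta)^*$, which has the same norm $\|\cdot\|_\vee$. Lemma \ref{lem:codim}(2) for $A^*$ therefore gives
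\begin{equation}\label{calculus}
 \|\Phi_s(a)\|\lesssim\|a\|_\vee\qquad\text{for $0<s\le1$ and compactly supported $a$.}
\end{equation}

\emph{Step 4: conclusion.} Let $p$ be a matrix polynomial bounded by $1$ on the unit disc. Put $\varphi(z)=p(\frac{1+z}{1-z})-p(-1)$ and $a(\beta)=\varphi(\ii\beta)$. As $\varphi$ is a combination of powers $(1-z)^{-k}$, $k\ge1$, Cauchy's formula gives $a^\vee=\varphi$, so $\|a\|_\vee\le4$. Let $\chi_T(\beta)=(1-|\beta|/T)_+$. By \eqref{SF}, $R(s+\cdot)f$ lies in the Hardy space $H^2(\C_+)$. Dominated convergence and Cauchy's formula thus show that $\Phi_s(\chi_Ta)\to\varphi(A-s)$ strongly as $T\to\infty$. By Lemma \ref{lem:mult} and \eqref{calculus}, $\|\varphi(A-s)\|\lesssim1$.

Letting $s\to0$, we obtain $\|p(V)\|\lesssim1$ for $V=(1+A)(1-A)^{-1}$. Theorem \ref{thm:paulsen} provides a Hilbert norm, with $M\lesssim1$, such that $\|(1+A)\hat x\|_*\le\|(1-A)\hat x\|_*$ on $D(A)$. This means $\Re\ip{A\hat x}{\hat x}_*\le0$.
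\end{proof}

\section{Sharpness of the Regularity Assumption}\label{sec:sharp}

For a real continuous function $\phi$ on $[0,1]$ with $\phi(0)=\phi(1)=0$, consider the string
\[
 \fA x=-\begin{bmatrix}0&1\\1&0\end{bmatrix}u',\qquad u=\H x,\qquad\H=\diag(\ee^{2\phi},\ee^{-2\phi}).
\]
We damp two such strings at their right ends and let the first drive the second:
\begin{equation}\label{cascade}
 u^j_1(1)=u^j_2(1)\quad(j=1,2),\qquad u^1_2(0)=0,\qquad u^2_2(0)=u^1_1(0).
\end{equation}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\varpi:(0,1]\to(0,\infty)$ be non-decreasing with $\varpi(h)/h\to\infty$ as $h\to0$. There are $\phi^1,\phi^2$ as above with $|\phi^j(\zeta)-\phi^j(\zeta')|\le\varpi(|\zeta-\zeta'|)$ such that the network \eqref{cascade} satisfies \eqref{kreiss} and \eqref{test} with $\omega=0$, but does not generate a $C_0$-semigroup.
\end{theorem}

For one string and $\lambda=s+\ii\beta\in\C_+$, let $x\ne0$ solve $\fA x=\lambda x$, $u_1(1)=u_2(1)$. The flux $F=\Re(u_1\bar u_2)$ satisfies $F(1)>0$ and $F'=-s\ip{x}{\H x}_{\C^2}\le-2sF$. So $F(0)>0$, and we may normalise $x=x_\lambda$ by $u_2(0)=1$. With $g(\lambda)=u_1(0)$ we obtain
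\begin{equation}\label{flux}
 (1-\ee^{-2s})\Re g(\lambda)\le s\|x_\lambda\|^2\le\Re g(\lambda).
\end{equation}
For fixed $\lambda$, the number $g(\lambda)$ depends continuously on $\phi\in C[0,1]$. For any pair $g=(g^1,g^2)$ of holomorphic maps $\C_+\to\C_+$ put
\[
 \cK(g)=\sup_{\C_+}\Re g^1\Re g^2,\qquad
 \cT_\sigma(g)=\sup_{s>\sigma,\ \mu\in\C_+}\frac{\Re\mu}{\Re g^1(\mu)}\int_\R\Re g^2(\lambda)\Big|\frac{g^1(\lambda)-g^1(\mu)}{\lambda-\mu}\Big|^2\dd\beta.
\]
Both are invariant under vertical translations. By Fatou's lemma, $\cT_\sigma$ is lower semicontinuous under pointwise convergence.

\begin{lemma}\label{lem:cascade}
If $\cK(g)<\infty$, the network \eqref{cascade} satisfies \eqref{kreiss} with $\omega=0$. If it generates a $C_0$-semigroup, then $\cT_\sigma(g)<\infty$ for some $\sigma$.
\end{lemma}
\begin{proof}
Let $R^j$ be the resolvent of the $j$th damped string with $u_2(0)=0$, which is dissipative. Then
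\[
 (\lambda-\hat A)^{-1}(f^1,f^2)=\big(R^1(\lambda)f^1,\ R^2(\lambda)f^2+y\,x^2_\lambda\big),
\]
where $y=u_1(0)$ for $u=\H^1R^1(\lambda)f^1$. With $v=\H^1x^1_\lambda$ we have $(u_1v_2-u_2v_1)'=f^1_2v_2-f^1_1v_1$. Integration gives $|y|\le\|f^1\|\|x^1_\lambda\|$. By \eqref{flux}, estimate \eqref{kreiss} holds with $K=1+\cK(g)^{1/2}$.

For $f=(x^1_\mu,0)$ we have $R^1(\lambda)f^1=(x^1_\mu-x^1_\lambda)/(\lambda-\mu)$, so $y=(g^1(\mu)-g^1(\lambda))/(\lambda-\mu)$. If $\|\hat T(t)\|\le M\ee^{\omega t}$ with $\omega\ge1$, Plancherel's theorem gives $s\int|y|^2\|x^2_\lambda\|^2\dd\beta\le2\pi M^2\|x^1_\mu\|^2$ for $s>2\omega$. By \eqref{flux}, $\cT_{2\omega}(g)\le4\pi M^2$.
\end{proof}

For a bounded complex function $a$ of compact support in $[0,\infty)$, solve
\begin{equation}\label{riccati}
 \vartheta'=2\lambda\vartheta-a+\bar a\vartheta^2,\qquad\vartheta=0\text{ to the right of the support of $a$.}
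\end{equation}
Since $-|\vartheta|'\le|a|(1-|\vartheta|^2)$, the solution exists and $|\vartheta|\le\tanh\|a\|_{L_1}$. Put $g_a(\lambda)=(1+\vartheta(0))/(1-\vartheta(0))$. For a string with smooth $\phi$, the function $(\ee^{-\phi}u_1-\ee^\phi u_2)/(\ee^{-\phi}u_1+\ee^\phi u_2)$ solves \eqref{riccati} with $a=\phi'$. Thus $g=g_{\phi'}$. Substitution in \eqref{riccati} gives, for $\beta\in\R$ and $T>0$,
\begin{equation}\label{symmetry}
 g_a(\lambda+\ii\beta)=g_{a\ee^{-2\ii\beta\zeta}}(\lambda),\qquad g_{Ta(T\cdot)}(\lambda)=g_a(\lambda/T),\qquad g_{\bar a}(\lambda)=\overline{g_a(\bar\lambda)}.
\end{equation}
We also have
\begin{equation}\label{weak}
 a_k\to a\text{ weak$^*$ in }L_\infty(0,1)\quad\Longrightarrow\quad g_{a_k}(s)\to g_a(s)\text{ uniformly in }s>0.
\end{equation}
For bounded $s$ this follows from the Arzel\`a-Ascoli Theorem and uniqueness in \eqref{riccati}. For large $s$ use $|\vartheta(0)|\le\|a_k\|_\infty/s$.

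\begin{lemma}\label{lem:realise}
Let $g$ be rational with $g(\infty)=1$, without poles in $\overline{\C_+}$ and with $\Re g>0$ there. Then $g$ is a uniform limit on $\C_+$ of functions $g_a$ with $a\in C_c^\infty(0,\infty)$.
\end{lemma}
\begin{proof}
Take a minimal realisation $(g-1)/(g+1)=c(\lambda-F)^{-1}b$. This function has supremum less than $1$ on $\C_+$. By the strict bounded real lemma \cite{LR}, there is $Z_0>0$ such that $F^*Z_0+Z_0F+c^*c+Z_0bb^*Z_0=0$ and $F+bb^*Z_0$ has its spectrum in $\C_-$. After a change of basis, $Z_0=I$. Put
\[
 E=F+bb^*,\qquad b_\zeta=\ee^{2\zeta E}b,\qquad Z=I+2\int_0^\zeta b_tb_t^*\dd t.
\]
Then $EZ+ZE^*=b_\zeta b_\zeta^*-c^*c$. Hence
\[
 D:=\lambda Z-EZ+b_\zeta b_\zeta^*=\lambda Z+ZE^*+c^*c,\qquad D+D^*=2sZ+b_\zeta b_\zeta^*+c^*c.
\]
So $\|D^{-1}\|\le1/s$, and $\vartheta=cD^{-1}b_\zeta$ tends to $0$ as $\zeta\to\infty$. Testing the last identity with $D^{-1}b_\zeta$ gives $|\vartheta|\le1$. Moreover,
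\[
 D'=2b_\zeta b_\zeta^*Z^{-1}(D-c^*c),\qquad b_\zeta'=2(\lambda Z+b_\zeta b_\zeta^*-D)Z^{-1}b_\zeta.
\]
It follows that $\vartheta$ solves the differential equation in \eqref{riccati} for the exponentially decaying function $a=2cZ^{-1}b_\zeta$, with $\vartheta(0)=(g-1)/(g+1)$. If $\tilde\vartheta$ belongs to $\tilde a\in C_c^\infty(0,\infty)$, Gronwall's inequality gives $|\vartheta(0)-\tilde\vartheta(0)|\le2\ee^{2\|a\|_{L_1}}\|a-\tilde a\|_{L_1}$ for all $\lambda\in\C_+$.
\end{proof}

For a pair $a=(a^1,a^2)$ we write $g_a=(g_{a^1},g_{a^2})$.

\begin{lemma}\label{lem:cantor}
There is $K_0>1$ such that for every $k$ some pair $a\in C_c^\infty(0,1)^2$ satisfies $\cK(g_a)<K_0$ and $\cT_k(g_a)>k$.
\end{lemma}
\begin{proof}
Let $E\subset[0,1]$ be the Cantor set obtained by removing middle halves, let $\nu$ be its natural probability measure, and let $w=\min\{1,\dist(\cdot,E)\}^{1/2}$. Put
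\[
 g^1(\lambda)=1+\int\frac{\dd\nu(t)}{\lambda-\ii t},\qquad g^2(\lambda)=1+\frac1\pi\int\frac{w(t)-1}{\lambda-\ii t}\dd t.
\]
Let $D=\dist(\lambda,\ii E)$. Since $\nu(I)\lesssim|I|^{1/2}$ for intervals $I$, we have $|g^1|\lesssim1+D^{-1/2}$. The function $\Re g^2$ is the Poisson integral of $w$, so $0<\Re g^2\lesssim\min\{1,D^{1/2}\}$. Thus $K_0:=\cK(g)+1$ is finite.

Let $h(\beta)=\int(\beta-t)^{-1}\dd\nu(t)$. Each of the $2^j$ construction intervals of length $4^{-j}$ has mass $2^{-j}$, so $-h'\ge8^j$ on its central gap. On the middle half of this gap, $w\gtrsim2^{-j}$ and $\int h^2\gtrsim8^{2j}4^{-3j}=1$. Summing over all gaps gives $\int_0^1wh^2=\infty$. Taking $\mu=1$ and $s\to0$, we conclude from Fatou's lemma that $\cT_0(g)=\infty$.

For $\eta>0$, the functions $g^j(\cdot+\eta)$ are uniform limits of rational functions as in Lemma \ref{lem:realise}; take Riemann sums. By that lemma and lower semicontinuity, some $a\in C_c^\infty(0,\infty)^2$ satisfies $\cK(g_a)<K_0$ and $\cT_0(g_a)>k$. Replacing $a$ by $Ta(T\cdot)$ preserves $\cK$ and turns $\cT_{k/T}$ into $\cT_k$. Now take $T$ large.
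\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\|\phi\|_\varpi=\sup|\phi(\zeta)-\phi(\zeta')|/\varpi(|\zeta-\zeta'|)$. Suppose that $\phi$ is a real pair in $C_c^\infty(0,1)^2$ with $\cK(g_{\phi'})<K_0$. Take $a$ from Lemma \ref{lem:cantor} for a given $k$, and put
\[
 \phi_b=\phi+b^{-1}\Im(a\ee^{2\ii b\zeta}),\qquad\text{so that}\qquad\phi_b'=\phi'+a\ee^{2\ii b\zeta}+\bar a\ee^{-2\ii b\zeta}+O(1/b).
\]
The increments of $\phi_b-\phi$ over a distance $h$ are $O(\min\{h,1/b\})$. Hence $\|\phi_b-\phi\|_\varpi\to0$ as $b\to\infty$.

Take any sequence of pairs $(b,\beta)$ with $b\to\infty$. Along a subsequence, at most one of $\beta$, $\beta-b$, $\beta+b$ converges, and the others tend to infinity in modulus. Then $\phi_b'\ee^{-2\ii\beta\zeta}$ converges weak$^*$ to $0$, or to $\ee^{-2\ii c\zeta}$ times one of the pairs $\phi'$, $a$, $\bar a$, for some $c\in\R$. By \eqref{symmetry} and \eqref{weak},
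\[
 \limsup_{b\to\infty}\cK(g_{\phi_b'})\le\max\{1,\cK(g_{\phi'}),\cK(g_a)\}<K_0.
\]
In the same way $g_{\phi_b'}(\cdot+\ii b)\to g_a$ pointwise, so $\cT_k(g_{\phi_b'})>k$ for large $b$.

Start with $\phi=0$ and carry out this step for $k=1,2,\dots$. Each condition $\cT_k>k$ is open with respect to $\|\cdot\|_\varpi$. We can therefore make the increments so small that the limit has $\|\phi\|_\varpi\le1$ and satisfies $\cT_k(g)>k$ for all $k$. It also satisfies $\cK(g)\le K_0$. As $\cT_\sigma$ is non-increasing in $\sigma$, it is infinite for every $\sigma$. Lemma \ref{lem:cascade} and Proposition \ref{prop:test} complete the proof.
\end{proof}

\section{Applications}\label{sec:appl}

Since Theorem \ref{thm:main} preserves the rate $\omega$, it also describes long-time behaviour.

\begin{corollary}
Let all $\H^j$ be of bounded variation.
\begin{enumerate}
\item $\hat A$ generates a uniformly exponentially stable semigroup if and only if $\hat A+\eps$ is dissipative for some $\eps>0$ and some equivalent inner product.
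\item $\hat A$ is skew-adjoint for an equivalent inner product if and only if $|\Re\lambda|\|\hat x\|\lesssim\|(\lambda-\hat A)\hat x\|$ for all $\lambda\in\C$ and $\hat x\in D(\hat A)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) is Theorem \ref{thm:main} with $\omega=-\eps$. By that theorem for $\pm\hat A$, the estimate in (2) holds exactly if $\hat A$ generates a bounded group. By Sz.-Nagy's theorem, these are the groups which are unitary for an equivalent inner product.
\end{proof}

For contraction semigroups the densities play no role. For general semigroups and mixed orders, even their arithmetic can matter.

\begin{example}[Orders two and four]\label{ex}
For $\theta>0$ consider on $(0,\pi)$ the system
\begin{align*}
 x^1_t&=\ii x^1_{\zeta\zeta},&&x^1(0)=x^1_\zeta(\pi)=0,\\
 x^2_t&=-\ii\theta^2x^2_{\zeta\zeta\zeta\zeta},&&x^2_\zeta(0)=x^2_\zeta(\pi)=x^2_{\zeta\zeta\zeta}(\pi)=0,\quad x^2_{\zeta\zeta\zeta}(0)=x^1_\zeta(0),
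\end{align*}
with $\H^1=1$ and $\H^2=\theta^2$. It generates a $C_0$-semigroup on $L_2\times L_2$ if and only if $\theta$ is rational and its reduced denominator is $4^k$ times an odd number, for some $k\ge0$.
\end{example}
\begin{proof}
Use the six prescribed boundary values as inputs, and suitable multiples of the six others as outputs. Then $W_1=I$, the matrix $W_2$ has a single non-zero entry, and $W_2GW_2=0$. So $\Delta$ is invertible and $\Delta^{-1}W_2=W_2$. The square of the norm in \eqref{test} is a constant times the product of two diagonal entries of $\Sym G$.

The eigenfunctions of $A_{\rm op}$ are $\sin((k+\frac12)\zeta)$ and $\cos(j\zeta)$, with eigenvalues $-\ii\alpha_k=-\ii(k+\frac12)^2$ and $-\ii\gamma_j=-\ii\theta^2j^4$, for $k,j\ge0$. By \eqref{gram}, the output formula following it and Parseval's identity, the two entries are comparable to
\[
 p_1=\sum_k\frac{s\alpha_k}{|\lambda+\ii\alpha_k|^2},\qquad p_2=\sum_j\frac{s}{|\lambda+\ii\gamma_j|^2},\qquad s=\Re\lambda.
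\]

Suppose that $p_1p_2$ is bounded for $s>\omega$. The choice $\lambda=\omega+1+|\alpha_k-\gamma_j|-\ii\alpha_k$ gives $\sqrt{\alpha_k}\lesssim1+|\alpha_k-\gamma_j|$. Taking $k+\frac12$ closest to $\theta j^2$, we obtain
\[
 \liminf_{j\to\infty}\dist(\theta j^2,\mathbb Z+\tfrac12)>0.
\]
By Weyl's equidistribution theorem, $\theta$ is rational. By periodicity, $2\theta j^2$ is then never an odd integer. This is equivalent to the stated condition on the denominator.

Conversely, under this condition $|\sqrt{\alpha_k}-\sqrt{\gamma_j}|\gtrsim1$ for all $k,j$. Let $s>1$ and $r=|\lambda|$, and let $\delta_1,\delta_2\ge s$ be the distances from $\lambda$ to the two sets of eigenvalues. Then $\max\{\delta_1,\delta_2\}\gtrsim r^{1/2}$. In $[r/2,2r]$ the $\alpha_k$ have spacing about $r^{1/2}$, and the $\gamma_j$ about $r^{3/4}$. The terms outside this range contribute $O(sr^{-1/2})$ to $p_1$ and $O(sr^{-7/4})$ to $p_2$. Separating the closest eigenvalue in this range, we get
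\[
 p_1\lesssim\frac{rs}{\delta_1^2}+\min\{s,r^{1/2}\},\qquad p_2\lesssim\frac s{\delta_2^2}+\min\{sr^{-3/2},r^{-3/4}\}.
\]
All four products are bounded, so Theorem \ref{thm:main} gives generation.
\end{proof}

Here no shift of $\hat A$ is dissipative for the energy inner product, because $x^1_\zeta(0)$ and $x^2(0)$ can be prescribed independently for states of arbitrarily small energy. For the admissible $\theta$, Theorem \ref{thm:main} nevertheless provides an equivalent energy for which some shift is dissipative.

\section{Conclusion and Open Problems}\label{sec:concl}

For densities of bounded variation, the energy method detects every well-posed network, provided that a shift and an equivalent energy are allowed. Whether such an energy exists is decided by the test \eqref{test}. This test involves a whole half-plane, and Example \ref{ex} shows that finitely many polynomial equations and inequalities in the coefficients cannot replace it.

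Two questions remain open. Our energy comes from Paulsen's theorem and is not explicit, and a formula would be useful for nonlinear feedback. Also, we have no criterion for merely measurable densities. By Theorem \ref{thm:sharp} it must be stronger than \eqref{test}, and the quantity $\cT_\sigma$ suggests what has to be added.

\section{Appendix: Estimates for a Single Subsystem}

Here $\fA$ is one operator as in Definition \ref{def:phs}. The first lemma needs no regularity of $\H$.

\begin{lemma}\label{lem:real}
\begin{enumerate}
\item If $\rho\ge1$, $|\lambda|\le2\rho^N$ and $\fA x=\lambda x$, then $\|U_\rho x\|_{L_2}\lesssim\|x\|$ and $\|U_\rho x\|_\infty\lesssim\rho^{1/2}\|x\|$.
\item Let $\Pi_r$ be the orthogonal projection onto $\ker(r-\fA)$. Then $\sum_{k\ge0}\|\Pi_{2^kr}f\|^2\lesssim\|f\|^2$, uniformly for large $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For $u=\H x$, the equation and Ehrling's inequality give $\|u^{(N)}\|_{L_2}\lesssim\rho^N\|x\|$. By interpolation, $\|u^{(k)}\|_{L_2}\lesssim\rho^k\|x\|$ for $k\le N$. Now use $\|U\|_\infty^2\lesssim\|U\|_{L_2}\|U\|_{H^1}$.

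(2) Let $r=\rho^N\le r'=\rho'^N$ be large, and let $w\in\ker(r-\fA)$ and $w'\in\ker(r'-\fA)$ be unit vectors. Put $\eta=(\rho\rho')^{-1/2}$. Take a cut-off $\chi\in C_c^\infty(0,l)$ which equals $1$ at distance at least $\eta$ from the end points, with $|\chi^{(k)}|\lesssim\eta^{-k}$. Then $\chi w'\in D(S)$, and \eqref{green} and (1) give
\[
 \tfrac12r'\|\chi w'\|\le\|(r'-S)(\chi w')\|\lesssim\sum_{k=1}^N\eta^{-k}\rho'^{N-k}\lesssim\frac{r'}{\eta\rho'}.
\]
Also $\|(1-\chi)w\|\lesssim(\eta\rho)^{1/2}$ by (1). Hence $|\ip{w}{w'}|\lesssim(\rho/\rho')^{1/4}$, that is, $\|\Pi_r\Pi_{r'}\|\lesssim(r/r')^{1/(4N)}$. The Cotlar-Stein lemma bounds $\sum_k\Pi_{2^kr}$.
\end{proof}

The second lemma separates the boundary layers from the propagating solutions.

\begin{lemma}\label{lem:bv}
There is $\delta>0$, depending only on $P_1,\dots,P_N$ and on bounds for $P_0$, $\H$ and $\H^{-1}$, such that the following holds if $l+\operatorname{Var}_{(0,l)}\H\le\delta$.
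\begin{enumerate}
\item For $\beta\in\R$ and $x\in D(S)$ we have $\max\{1,|\beta|\}^{1-1/N}\|x\|\lesssim\|(\ii\beta-S)x\|$.
\item There is $\eps_0>0$ with the following property. Let $\beta_0\in\R$ and $\rho=|\beta_0|^{1/N}\ge1/\eps_0$. For $|\lambda-\ii\beta_0|\le\eps_0\rho^N$ there are subspaces $E_\lambda\subseteq\ker(\lambda-\fA)$, with orthogonal projections $\Pi(E_\lambda)$, such that
\begin{gather}
 \|\Pi(E_\lambda)-\Pi(E_{\lambda'})\|\lesssim\rho^{-N}|\lambda-\lambda'|,\label{lipschitz}\\
 |\tau_\rho w|^2\lesssim(1+|\Re\lambda|\rho^{1-N})\|w\|^2,\qquad w\in\ker(\lambda-\fA)\ominus E_\lambda.\label{trace}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
The constants $C$ and $\gamma$ below depend only on the same data as $\delta$. Implicit constants and $\eps_0$ may also depend on $l$. We take $\H$ right-continuous on $[0,l)$ and left-continuous at $l$.

\emph{Step 1: reduction to first order.} Let $|\beta_0|=\rho^N\ge1$, $(\lambda-\fA)x=f$ and $U=U_\rho x$. Then
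\[
 U'=\rho\mathsf MU+g,\qquad|g|\le C(\kappa|U|+\rho^{1-N}|f|),\qquad\kappa:=1+\rho^{1-N}|\lambda-\ii\beta_0|.
\]
Here $\mathsf M$ is the block companion matrix with identities on the superdiagonal and $\ii\sgn(\beta_0)P_N^{-1}\H^{-1}$ in the lower left corner.

The matrix $\ii\sgn(\beta_0)\H^{-1/2}P_N^{-1}\H^{-1/2}$ is invertible, and Hermitian or skew-Hermitian. Its polar decomposition can be written as $VB^N$, with $B>0$, $VB=BV$ and $V^4=I$. For $T=\diag(B^{-k}\H^{-1/2})_{k=0}^{N-1}$ we get
\[
 T\mathsf MT^{-1}=\mathbf B\Omega,\qquad\mathbf B=\diag(B,\dots,B),
\]
where $\Omega$ is the companion matrix with corner $V$. It is unitary, commutes with $\mathbf B$ and satisfies $\Omega^{4N}=I$. Let $\pi_-,\pi_0,\pi_+$ be its spectral projections for the eigenvalues with negative, zero and positive real part. They are fixed polynomials in $\Omega$. So all these matrices are smooth functions of the value of $\H$, and the ranks $n_-,n_0,n_+$ of the projections are constant for fixed $\sgn\beta_0$.

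Put $\Lambda_0=\mathbf B\Omega\pi_0$ and $\Lambda_\pm=\mathbf B\Omega\pi_\pm\pm(I-\pi_\pm)$. Then $\Sym\Lambda_0=0$ and $\pm\Sym\Lambda_\pm\ge2\gamma$ for some $\gamma>0$. The functions $y_\iota=\pi_\iota TU$, $\iota\in\{-,0,+\}$, are of bounded variation, and $\sum_\iota|y_\iota|$ is comparable to $|U|$. As $U$ is continuous,
\[
 \mathrm dy_\iota=\rho\Lambda_\iota y_\iota\dd\zeta+\pi_\iota Tg\dd\zeta+\mathrm d(\pi_\iota T)\,U.
\]
The last two terms are dominated by the measure $\mathrm d\nu=C|U|(|\mathrm d\H|+\kappa\dd\zeta)+C\rho^{1-N}|f|\dd\zeta$. Variation of constants gives, for $0\le a\le b\le l$,
\begin{equation}\label{dichotomy}
\begin{aligned}
 |y_-(b)|&\le\ee^{-2\gamma\rho b}|y_-(0)|+\int_{[0,b]}\ee^{-2\gamma\rho(b-\zeta)}\dd\nu,\\
 |y_+(b)|&\le\ee^{-2\gamma\rho(l-b)}|y_+(l)|+\int_{[b,l]}\ee^{-2\gamma\rho(\zeta-b)}\dd\nu,\\
 \big||y_0(b)|-|y_0(a)|\big|&\le\nu([a,b]).
\end{aligned}
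\end{equation}

\emph{Step 2: proof of (1).} Take $\lambda=\ii\beta$, with $\beta_0=\beta$ if $|\beta|\ge1$ and $\beta_0=1$ otherwise. Then $\kappa\le3$. Since $U(0)=U(l)=0$, \eqref{dichotomy} gives $\|U\|_\infty\le C\delta\|U\|_\infty+C\rho^{1-N}\|f\|_{L_1}$. For small $\delta$ this proves (1).

\emph{Step 3: boundary layers.} In the situation of (2) we have $\kappa\le2\eps_0\rho\le\delta\rho$ for small $\eps_0$. Put $\phi(\zeta)=\ee^{-\gamma\rho\min\{\zeta,l-\zeta\}}$ and $\|U\|_\phi=\|U/\phi\|_\infty$. Suppose that $y_0(l/2)=0$. In the first two lines of \eqref{dichotomy} use $\phi(\zeta)\le\phi(b)\ee^{\gamma\rho|b-\zeta|}$. In the third use $\phi(\zeta)=\phi(b)\ee^{-\gamma\rho|b-\zeta|}$ for $\zeta$ between $b$ and $l/2$. After absorbing the term $C(\delta+\kappa/\rho)\|U\|_\phi$, we obtain
\begin{equation}\label{layer}
 \|U\|_\phi\le C\big(|y_-(0)|+|y_+(l)|+\rho^{-N}\|f\|_\phi\big).
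\end{equation}
Define $E_\lambda=\{x\in\ker(\lambda-\fA):y_0(l/2)=0\}$. Its dimension is at least $n_-+n_+$. By \eqref{layer}, the map $x\mapsto(y_-(0),y_+(l))$ is injective on $E_\lambda$. It is thus an isomorphism onto $\ran\pi_-(0)\times\ran\pi_+(l)$, a space independent of $\lambda$. For $e\in E_\lambda$, \eqref{layer} and Lemma \ref{lem:real}(1) give
\begin{equation}\label{layer2}
 \|U_\rho e\|_\phi\lesssim\rho^{1/2}\|e\|,\qquad\|e\|_{L_1}\lesssim\rho^{-1/2}\|e\|.
\end{equation}
Let $e'\in E_{\lambda'}$ have the same data $y_-(0),y_+(l)$ as $e$. Apply \eqref{layer} to $(\lambda'-\fA)(e-e')=(\lambda'-\lambda)e$. Since $\|\phi\|_{L_2}\lesssim\rho^{-1/2}$, we get $\|e-e'\|\lesssim\rho^{-N}|\lambda-\lambda'|\|e\|$. Together with the estimate for $\lambda$ and $\lambda'$ interchanged, this proves \eqref{lipschitz}.

\emph{Step 4: propagating solutions.} Now perform Step 1 with $\Im\lambda$ in place of $\beta_0$. The ranks do not change, the new value of $\rho$ is comparable to the old one, and the new $\kappa$ satisfies $\kappa\le C(1+|\Re\lambda|\rho^{1-N})\le C\eps_0\rho$. With the new functions $y_\iota$, let
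\[
 F_\lambda=\{x\in\ker(\lambda-\fA):y_-(0)=0,\ y_+(l)=0\},\qquad\text{so that }\dim F_\lambda\ge n_0.
\]
For $x\in F_\lambda$ and small $\eps_0$, \eqref{dichotomy} gives $\|y_\pm\|_\infty\le C\delta\|U\|_\infty$, hence $\|U\|_\infty\le C\|y_0\|_\infty$. It also shows that $|y_0|$ varies by at most $C\delta\|y_0\|_\infty$ on intervals of length $l/\kappa$. So $|y_0|\ge\frac12\|y_0\|_\infty$ on one such interval, and Lemma \ref{lem:real}(1) yields $\|U_\rho x\|_\infty\lesssim\kappa^{1/2}\|x\|$. With \eqref{layer2} we obtain
\[
 |\ip{x}{e}|\lesssim(\kappa/\rho)^{1/2}\|x\|\|e\|,\qquad x\in F_\lambda,\ e\in E_\lambda.
\]
For small $\eps_0$ this gives $|\ip{x}{e}|\le\frac12\|x\|\|e\|$. Counting dimensions, $\ker(\lambda-\fA)$ is the direct sum of $E_\lambda$ and $F_\lambda$. Every $w$ in \eqref{trace} is therefore of the form $w=x-e$ with $x\in F_\lambda$ and $e=\Pi(E_\lambda)x$. Here $\|x\|\le2\|w\|$ and $\|e\|\lesssim(\kappa/\rho)^{1/2}\|x\|$. Thus
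\[
 \|U_\rho w\|_\infty\lesssim\kappa^{1/2}\|x\|+\rho^{1/2}\|e\|\lesssim\kappa^{1/2}\|w\|,
\]
which proves \eqref{trace}.
\end{proof}

\end{document}
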